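\documentclass{article}
\usepackage[boxruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs,times,hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ext}{ext}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Four Critical Margins for Clustering\\ with Same-Cluster Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashtiani, Kushagra and Ben-David showed that a clustering of $n$ Euclidean points into $k$ clusters with margin $\gamma>1$ can be recovered with $O(k^2\log k+k\log n)$ same-cluster queries, and that these queries make an NP-hard case of $k$-means tractable. We determine the margins at which the number of queries becomes subquadratic in $k$, and the margins at which it becomes nearly linear. There are four sharp thresholds, at $\gamma^2=2,3,4$ and $5$.

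Up to logarithmic factors, the expert's clustering can be recovered with $k^{2-\Omega(1)}$ queries when $\gamma>\sqrt3$, and with $O(k)$ queries when $\gamma>\sqrt5$. If the expert conforms to an optimal $k$-means solution, then an optimal solution can be computed with $k^{2-\Omega(1)}$ queries already when $\gamma>\sqrt2$, and with $O(k)$ queries when $\gamma>2$. The algorithms run in polynomial time, in any dimension and for any cluster sizes. None of the four thresholds can be lowered. For recovery this is unconditional, and for $k$-means it holds unless $\mathrm{NP}=\mathrm{RP}$. Between its two thresholds, each task has a query exponent strictly between one and two.
\end{abstract}

\section{Introduction}

A clustering algorithm may consult a domain expert for two reasons. The data may have many reasonable clusterings, and only the expert knows which one is wanted. Or the objective may be agreed upon, but too hard to optimize without help. The semi-supervised active clustering (SSAC) framework of Ashtiani, Kushagra and Ben-David \cite{AKB} serves both purposes with one kind of question: do these two instances belong together? If the expert's clustering has a margin $\gamma>1$, then $O(k^2\log k+k\log n)$ answers reveal it. Without answers, $k$-means is NP-hard even at margin $\sqrt{3.4}$.

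This bound is logarithmic in the size of the data, but quadratic in the number of clusters. Consider grouping the records of a database according to the person they describe. The number of clusters is then comparable to the number of records, and $k^2$ questions amount to asking about almost every pair. The quadratic term arises because a sampled point is identified by comparing it with a member of every cluster. One would expect geometry to rule out most of these comparisons. In high dimension, however, a point can be equally close to all the clusters.

How large must the margin be before the quadratic cost can be avoided, and how large before a few queries per cluster are enough? And does the answer depend on the reason for consulting the expert? We answer these questions by locating the thresholds exactly.

\subsection{Contributions}

We study two tasks. In \emph{recovery}, the algorithm must output the expert's clustering. In \emph{optimization}, the expert conforms to an optimal $k$-means solution, and the algorithm must output some optimal solution in polynomial time. Table~\ref{tab} summarizes our results, which are Theorems~\ref{thm:upper}, \ref{thm:recovery} and \ref{thm:hard}.

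\begin{table}[h]
\centering\small
\caption{The number of same-cluster queries as a function of the squared margin.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
$\gamma^2$ & $(1,2)$ & $(2,3)$ & $(3,4)$ & $(4,5)$ & $(5,\infty)$\\
\midrule
Recovery & quadratic & quadratic & intermediate & intermediate & linear\\
Optimization & quadratic & intermediate & intermediate & linear & linear\\
\bottomrule
\end{tabular}
\end{table}

In the \emph{quadratic} phase, $O(k^{2-\epsilon})$ queries are insufficient for every $\epsilon>0$, so the exponent in \cite{AKB} is optimal. In the \emph{intermediate} phase there is $c=c(\gamma)>0$ such that $O(k^{2-c}\log^3n)$ queries suffice and $O(k^{1+c})$ do not. In the \emph{linear} phase, $O(k\log n)$ queries suffice. The lower bounds hold with $n=O(k)$, so factors of $\log n$ cannot circumvent them. Those for optimization assume $\mathrm{NP}\ne\mathrm{RP}$.

The margin $\sqrt{3.4}$, at which \cite{AKB} exhibited the trade-off between queries and computation, is in the intermediate phase. The bounds known there were logarithmic from below and quadratic from above. We show that the truth lies between $k^{1+c}$ and $k^{2-c}$, up to logarithms.

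The table also separates the two roles of the expert. For $2<\gamma^2<3$ and for $4<\gamma^2<5$, optimization needs polynomially fewer queries than recovery. In these ranges each cluster can be cheaply narrowed down to at most two pieces. Learning how the expert pairs up the pieces is expensive, but the best pairing can be computed by a matching algorithm with no queries at all.

\subsection{Related Work}

The model and the margin property are from \cite{AKB}. That paper also shows that $O(\log k+\log n)$ queries do not remove NP-hardness when $\gamma\le\sqrt{3.4}$. Ailon et al.\ \cite{ABJK} state the question of how many queries make $k$-means tractable at a fixed margin, and then turn to approximation without a margin. For that problem they give an algorithm with $\mathrm{poly}(k/\epsilon)$ queries, and a lower bound of $k/\mathrm{polylog}\,k$ conditional on the Exponential Time Hypothesis. See also \cite{GHS,CPM}. Both lower bounds come from trying all sequences of oracle answers. We instead simulate a single random oracle, which gives superlinear bounds from an assumption about polynomial time.

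Bressan et al.\ \cite{BCLP20,BCLP21} extend exact recovery to ellipsoidal and more general margins. Counted in same-cluster queries, their bounds are at least quadratic in $k$, and they are exponential in the dimension. Mazumdar and Saha \cite{MS} use random similarities in place of geometry, and their bounds are also quadratic in $k$. We are not aware of an earlier dimension-free subquadratic algorithm, or of a superlinear lower bound for $k$-means, at the margins in question.

Several of our tools are borrowed. The outer loop of our algorithm infers labels from a sample without error and recurses on the rest, as in \cite{KLMZ,BCLP20}. Its analysis uses sample compression \cite{LW} and the core-set argument of B\u{a}doiu and Clarkson \cite{BC}. Lemma~\ref{lem:simplex} follows the removal of dense caps in the hashing scheme of Andoni and Razenshteyn \cite{AR}. The lower bounds use codes with many short words and a large second generalized Hamming weight \cite{Wei}. Locally dense codes have been used in reductions before, for instance in \cite{DMS,KM}.

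\section{Problem Formulation}

\subsection{Center-based clustering with a margin}

Let $\mc X$ be a multiset of $n$ points of $\mathbb R^d$ with rational coordinates. For a nonempty $C\subseteq\mc X$, let $\mu(C)$ be its center of mass, and let
\[
r(C)=\max_{x\in C}\|x-\mu(C)\|,\qquad \cost(C)=\sum_{x\in C}\|x-\mu(C)\|^2 .
\]
A $k$-clustering is a partition of $\mc X$ into $k$ nonempty clusters. Its $k$-means cost is the sum of their costs. It is \emph{center-based} if each point is closest to the center of mass of its own cluster.

\begin{definition}[$\gamma$-margin \cite{AKB}]
A set $C\subseteq \mc X$ has margin $\gamma$ if $\|y-\mu(C)\|>\gamma\, r(C)$ for all $y\in\mc X\setminus C$. A clustering has margin $\gamma$ if all its clusters do.
\end{definition}

\subsection{The algorithmic setup}

The algorithm receives $\mc X$ and $k$. An oracle holds a center-based $k$-clustering with margin $\gamma$, called the \emph{target}. A \emph{query} names two points, and its answer is true if they lie in one cluster of the target and false otherwise.

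\begin{definition}[Recovery and optimization]
The recovery task is to output the target. In the optimization task, the target is promised to minimize the $k$-means cost, and the algorithm must output a $k$-clustering of minimum cost.
\end{definition}

As in \cite{AKB,ABJK}, if there are several optimal solutions with margin $\gamma$, the oracle may hold any one of them. Throughout, $\gamma>1$ is fixed. Hidden constants and the degrees of polynomials may depend on $\gamma$, but not on $d$. For the algorithms we may assume that $\gamma$ is rational, by decreasing it slightly. The lower bounds apply to algorithms that succeed with probability $2/3$. By Markov's inequality they also apply to expected query counts.

The standard results (F1)--(F5) used below are stated in Appendix~\ref{app:facts}.

\section{Efficient SSAC Algorithms}

We handle both tasks at once using a parameter $t\in\{2,3\}$. Call a set \emph{pure} if it lies in one target cluster. Our aim is to partition $\mc X$ into pure pieces, with fewer than $t$ pieces per cluster. For $t=2$ this is recovery. For $t=3$ it reduces optimization to matching. Most of the work is to achieve this on a small sample.

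\begin{definition}[Grouper]
A set $P\subseteq\mc X$ \emph{$\zeta$-spans} a cluster $C$ if $\mu(C)$ is within distance $\zeta\, r(C)$ of the convex hull of $P\cap C$. A \emph{$t$-grouper} is a deterministic polynomial-time query procedure that partitions any given $P\subseteq \mc X$ into pure groups, so that every cluster $\zeta$-spanned by $P$ meets fewer than $t$ groups. Here $\zeta>0$ is a constant.
\end{definition}

We construct a grouper with linearly many queries, then one with subquadratically many, and finally pass from samples to the whole data set. Coincident points always share a cluster, so a grouper may assume that the points of $P$ are distinct.

Let $o(S)$ and $R(S)$ be the center and radius of the smallest ball containing $S$. We use the following observation, from \cite{BC}, twice.

\begin{lemma}\label{lem:grow}
If $\Delta\ge0$ and $\|x-o(S)\|\ge R(S)+\Delta$, then $R(S\cup\{x\})^2\ge R(S)^2+\Delta^2/4$.
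\end{lemma}
\begin{proof}
If adding $x$ moves the center by at least $\Delta/2$, apply (F1). Otherwise $x$ is at distance at least $R(S)+\Delta/2$ from the new center.
\end{proof}

\subsection{Grouping with linearly many queries}

Each point $x$ repeatedly guesses a center for its cluster and $t-1$ other members. After a wrong guess, the margin forces all later centers away from the rejected points. Above the threshold, there is room around $x$ for only a bounded number of wrong guesses.

\begin{lemma}\label{lem:linear}
Let $\tau=t/(t-1)$ and $\gamma^2>1+2\tau$. There is a $t$-grouper that makes $O(|P|)$ queries. Moreover, every cluster meets fewer than $t$ of its groups, whether it is spanned or not.
\end{lemma}
\begin{proof}
Fix a rational $\gamma'$ with $\sqrt{1+2\tau}<\gamma'<\gamma$, and an integer $h$ with $\gamma-h^{-1/2}\ge\gamma'(1+h^{-1/2})$. Let $\mc N$ be the set of averages of $h$ points of $\mc X$, with repetition allowed. By (F2), for every cluster $C$ some point of $\mc N$ is within $r(C)/\sqrt h$ of $\mu(C)$.

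Initially each point of $P$ is \emph{active} and forms its own group. The points take one turn each. The turn of $x$ begins with an empty set $F$ of rejected points. A \emph{guess} is a pair $(\nu,Z)$, where $\nu\in\mc N$ and $Z$ consists of $t-1$ active points other than $x$. Its radius $\rho$ is the largest distance from $\nu$ to a point of $Z\cup\{x\}$. The guess is \emph{valid} if
\[
\|x-\mu(Z)\|\le\tau\rho\qquad\text{and}\qquad\|z-\nu\|>\gamma'\rho\ \text{ for all }z\in F .
\]
While a valid guess exists, take one of least radius and query $x$ against each point of $Z$. If some answer is true, merge the two groups concerned, make $x$ inactive and end the turn. Otherwise add $Z$ to $F$. There are polynomially many guesses, and each group always has exactly one active point.

\emph{Correctness.} Suppose that $t$ points of a cluster $C$ are active at the end. Take $\nu\in\mc N$ within $r(C)/\sqrt h$ of $\mu(C)$, and let $\rho$ be its largest distance to these points. One of them, $x$, is within $\rho$ of their mean, and hence within $\tau\rho$ of the mean of the set $Z$ of the other $t-1$. All points rejected by $x$ are outside $C$, so they are farther than $\gamma'\rho$ from $\nu$. Thus $(\nu,Z)$ was still valid when the turn of $x$ ended, a contradiction.

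\emph{Number of queries.} Put $x$ at the origin. Let $(\nu_i,Z_i)$ be its failed guesses in order, with radii $0<\rho_1\le\rho_2\le\cdots$. For $z\in Z_1$ and $i>1$ we have $\gamma'\rho_i<\|z-\nu_i\|\le2\rho_1+\rho_i$. As $\gamma'>2$, this gives $\rho_i<2\rho_1$.

Choose $\epsilon>0$ with $\gamma'^2(1-\epsilon)-1-\epsilon\ge2\tau(1+\epsilon)$. Divide the guesses into $O(\epsilon^{-2})$ buckets, in each of which $\rho_i^2$ and $\|\nu_i\|^2$ vary by at most $\epsilon\rho_1^2$. Fix a bucket and let $\rho$ be its largest radius. For $i<j$ in the bucket, average the inequality $\|z-\nu_j\|^2-\|z-\nu_i\|^2>\gamma'^2\rho_j^2-\rho_i^2$ over $z\in Z_i$. We obtain
\[
2\ip{\mu(Z_i)}{\nu_i-\nu_j}>\big(\gamma'^2(1-\epsilon)-1-\epsilon\big)\rho^2\ge2\tau(1+\epsilon)\rho^2 .
\]
Since $\|\mu(Z_i)\|\le\tau\rho$, the point $\nu_i$ is at distance at least $(1+\epsilon)\rho$ from the convex hull of the later centers in the bucket. All these centers lie within $\rho$ of the origin. Insert them in reverse order. By (F1) and Lemma~\ref{lem:grow}, each insertion after the first increases the squared radius of their smallest ball by at least $\epsilon^2\rho^2/4$. So the bucket has at most $1+4/\epsilon^2$ members, and each turn makes $O(1)$ queries.
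\end{proof}

\subsection{Grouping with subquadratically many queries}

For smaller margins we divide the sample into nearly regular simplices. Most vertices of a large simplex are nearly orthogonal to any given vector, so we can afford to query all exceptional pairs. We then show that a cluster which falls into $t$ parts, with no exceptional pair between them, has essentially no better margin than $t$ vertices of a regular simplex. The square of that margin is $(t+1)/(t-1)$.

\begin{lemma}\label{lem:simplex}
For each rational $\delta\in(0,1)$ there is $c_0>0$ with the following property. Given $M$ points in a unit ball, with $M$ large enough, one can find in polynomial time a point $u$ and a subset $K$ of size at least $M^{c_0}$, such that the vectors $e_x=x-u$ satisfy
\[
\|e_x\|\le1,\qquad\big|\|e_x\|^2-\|e_{x'}\|^2\big|\le\delta,\qquad|\ip{e_x}{e_{x'}}|\le\delta
\]
for all distinct $x,x'\in K$.
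\end{lemma}
\begin{proof}
Let $s$ be the largest integer with $(2s)^{1+1/\delta^2}\le M$. Start with the set $Y$ of all the points, and with $u$ the center of the ball. Say that distinct $x,x'\in Y$ conflict if $|\ip{e_x}{e_{x'}}|>\delta$.

Suppose some $x$ has at least $|Y|/s$ conflicts. Replace $Y$ by the conflicting points with the more common sign of $\ip{e_x}{e_{x'}}$, and replace $u$ by $u\pm\delta e_x$ with that sign. Each remaining $\|e_{x'}\|^2$ drops by at least $2\delta^2-\delta^2=\delta^2$. So this happens at most $1/\delta^2$ times, and we end with $|Y|\ge s$. Greedy selection now gives at least $s/2$ points without conflicts. A $1/\lceil1/\delta\rceil$ fraction of them have $\|e_x\|^2$ in a common interval of length $\delta$.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $\gamma^2>(t+1)/(t-1)$. There are $\zeta,c_1\in(0,1)$ with the following property. Given a set $Y\subseteq\mc X$ of at most $m$ points in a unit ball, one can construct in polynomial time, without queries, a graph on $Y$ with $O(|Y|m^{1-c_1})$ edges. If a cluster $C$ is $\zeta$-spanned by $Y$ and $\frac18\le r(C)\le\frac14$, then $Y\cap C$ induces fewer than $t$ components.
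\end{lemma}
\begin{proof}
Let $\zeta$ be a small rational, $\delta=\zeta^2/32$ and $M=\lceil\sqrt m\,\rceil$. For bounded $m$ take the complete graph. Otherwise, remove subsets given by Lemma~\ref{lem:simplex} until fewer than $M$ points remain. Call these subsets \emph{classes}. For $x$ in a class, let $u_x$ be the point $u$ of that class and let $e_x=x-u_x$.

Suppose $\|w\|\le4$ and $j$ points of one class have $\ip{e_x}{w}>\zeta$. Cauchy--Schwarz applied to the sum of their vectors gives $j^2\zeta^2\le16(j+j^2\delta)$, so $j\le32/\zeta^2$. Therefore, with $J=\lceil64/\zeta^2\rceil$,
\begin{equation}\label{eq:few}
\text{at most $J$ points of each class have }|\ip{e_x}{w}|>\zeta .
\end{equation}
Declare the leftover points, and $J+1$ points of each class, to be \emph{hubs}. Join every hub to all of $Y$. Join two other points $x,y$ if, in either order,
\[
|\ip{e_x}{y-u_x}|>\zeta\qquad\text{or}\qquad|\ip{e_x}{e_y}|>\zeta .
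\]
By \eqref{eq:few}, for each $y$ this holds for at most $2J$ points $x$ of each class. So there are $O(|Y|(M+m/M^{c_0}))$ edges, as required.

Let $C$ be as in the statement, with $\mu=\mu(C)$ and $r=r(C)$. Suppose that $Y\cap C$ splits into nonempty parts $A_1,\dots,A_t$ with no edges between them. Then $C$ contains no hub. In the rest of the proof, $O(\zeta)$ hides absolute constants.

\emph{What the margin implies.} Let $x\in Y\cap C$. By \eqref{eq:few}, some hub $x'$ in the class of $x$ has $|\ip{e_{x'}}{\mu-u_x}|\le\zeta$. Since $x'\notin C$,
\begin{align*}
\gamma^2r^2<\|x'-\mu\|^2&\le\|e_x\|^2+\|\mu-u_x\|^2+3\zeta\\
&=\|x-\mu\|^2+2\ip{e_x}{\mu-u_x}+3\zeta .
\end{align*}
Hence $\ip{e_x}{\mu-u_x}\ge\kappa-O(\zeta)$, where $\kappa=(\gamma^2-1)r^2/2$.

Because $C$ is spanned, $\mu$ is within $\zeta$ of a convex combination $\sum_ia_i\bar x_i$, where $\bar x_i$ is the mean of some distribution on $A_i$. Write $\E_i$ for expectation under that distribution, and put
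\[
\bar e_i=\E_i\,e_x,\qquad\sigma_i^2=\E_i\|x-\bar x_i\|^2,\qquad p_i=\E_i\ip{e_x}{\bar x_i-u_x}.
\]
For $x\in A_i$ and $j\ne i$, the absence of edges gives $|\ip{e_x}{\bar x_j-u_x}|\le\zeta$. So $a_ip_i\ge\kappa-O(\zeta)$, which is positive for small $\zeta$. In particular $a_i>0$. Since $\sum_i1/a_i\ge t^2$,
\begin{equation}\label{eq:low}
\textstyle\sum_ip_i\ge t^2\kappa-O(\zeta).
\end{equation}

\emph{What the radius implies.} Substituting $u_x=x-e_x$ and completing the square,
\[
p_i=\|\bar e_i\|^2+\E_i\big[\|e_x-\bar e_i\|^2-\ip{e_x-\bar e_i}{x-\bar x_i}\big]\ge\|\bar e_i\|^2-\sigma_i^2/4 .
\]
For $i\ne j$, the absence of edges gives $\ip{\bar e_i}{\bar x_i-\bar x_j}=p_i+O(\zeta)$ and $\ip{\bar e_i}{\bar e_j}=O(\zeta)$. Expanding $\|(\bar x_i-\bar x_j)-(\bar e_i-\bar e_j)\|^2\ge0$, we get
\[
\|\bar x_i-\bar x_j\|^2\ge p_i+p_j-(\sigma_i^2+\sigma_j^2)/4-O(\zeta).
\]
On the other hand,
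\[
\sum_{i<j}\|\bar x_i-\bar x_j\|^2\le t\sum_i\|\bar x_i-\mu\|^2\le t\sum_i(r^2-\sigma_i^2).
\]
Together these give $(t-1)\sum_ip_i\le t^2r^2+O(\zeta)$. With \eqref{eq:low} and $r\ge1/8$, we conclude that $\gamma^2\le(t+1)/(t-1)+O(\zeta)$. This is false for small $\zeta$.
\end{proof}

\begin{lemma}\label{lem:subquad}
If $\gamma^2>(t+1)/(t-1)$, there is a $t$-grouper that makes $O(|P|^{2-c})$ queries, for some $c\in(0,1)$.
\end{lemma}
\begin{proof}
Let $m=|P|$. We build a graph on $P$ and query all its edges. The groups are the components of the edges answered true.

For $x\in P$, let $N(x)$ consist of the $\lceil m^{1-c_1/2}\rceil$ points of $P$ nearest to $x$, counting $x$ itself. Greedily choose a set $H$ of size $O(m^{c_1/2}\log m)$ that meets every $N(x)$. Join each $x$ to $N(x)$ and to $H$. Next, for each $p\in H$ and each $\rho\in\{2^i:i\in\mathbb Z\}$, consider the annulus
\[
\{y\in P:\rho/20\le\|y-p\|\le\rho\}.
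\]
If it is nonempty, add the graph that Lemma~\ref{lem:scale} gives for it after scaling by $1/\rho$. For each $p$, a point lies in at most five annuli. So the total number of edges is $O(m^{2-c_1/2}\log m)$.

Let $C$ be $\zeta$-spanned by $P$, let $r=r(C)$, and suppose that $P\cap C$ is not connected. Then $r>0$ and $C\cap H=\emptyset$. Fix $x\in P\cap C$. Some point of $P\cap C$ is outside $N(x)$, so all of $N(x)$ is within $2r$ of $x$. Take $p\in H\cap N(x)$. Since $\gamma>\sqrt2$, every $y\in C$ satisfies $0.4r<\|y-p\|\le4r$. Therefore the annulus around $p$ with $4r\le\rho<8r$ contains $P\cap C$, and Lemma~\ref{lem:scale} applies.
\end{proof}

\subsection{From a sample to the whole data set}

For a nonempty set $S$, let $B(S)$ be the closed ball with center $o(S)$ and radius $\sqrt{\gamma^2-1}\,R(S)$.

\begin{lemma}\label{lem:ball}
Let $\gamma^2>2$. If $S$ lies in a cluster $C$, then $\mc X\cap B(S)\subseteq C$. Moreover, there is $h=h(\gamma)$ such that every finite nonempty $S$ has a subset $S'$ of size at most $h$ with $S\subseteq B(S')$.
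\end{lemma}
\begin{proof}
Let $a=\|o(S)-\mu(C)\|$. By (F1), $r(C)^2\ge a^2+R(S)^2$. For $x\in B(S)$, Cauchy--Schwarz gives $\|x-\mu(C)\|\le a+\sqrt{\gamma^2-1}\,R(S)\le\gamma\,r(C)$. This proves the first claim.

For the second, start with two points of $S$ at maximum distance, and keep adding to $S'$ a point of $S\setminus B(S')$. As $\sqrt{\gamma^2-1}>1$, Lemma~\ref{lem:grow} shows that each addition multiplies $R(S')$ by at least a constant greater than one. In total $R(S')$ can at most double.
\end{proof}

Let $\ext(S)$ be the union of the balls $B(S')$ over nonempty $S'\subseteq S$ with $|S'|\le h$. By (F2), a pure set $A\subseteq C$ contains $\lceil\zeta^{-2}\rceil$ points, possibly repeated, whose average is within $\zeta\,r(C)$ of $\mu(A)$. We find such points by taking the tuple whose average is closest to $\mu(A)$, and call them the \emph{representatives} of $A$. They keep a cluster spanned after most of it has been set aside. In Algorithm~\ref{alg}, $b$ is a large constant.

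\begin{algorithm}[h]
\KwIn{Data $\mc X$, the number of clusters $k$, and a $t$-grouper}
\KwOut{A partition of $\mc X$ into pure pieces, fewer than $t$ per cluster}
$V=\mc X$, $P_0=\emptyset$\;
\While{$V\ne\emptyset$}{
Draw a sample $Z$ of $8bk$ independent uniform points of $V$\;
Run the grouper on $Z\cup P_0$\;
\For{each group $S$ that meets $Z$}{
$A=V\cap\ext(S)$\;
If $A\neq\emptyset$, make $A$ a piece, remove it from $V$, and add its representatives to $P_0$\;
}}
Run the grouper on $P_0$\;
Merge pieces that have representatives in a common group, and output the result\;
\caption{Refining the target into fewer than $t$ pieces per cluster}
\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:rounds}
Let $\gamma^2>2$. The output of Algorithm~\ref{alg} is always as specified. Its while loop reaches round $i$ with probability at most $n(3/4)^{i-1}$.
\end{lemma}
\begin{proof}
The pieces are pure by Lemma~\ref{lem:ball}. When the loop ends, the center of each cluster is a convex combination of the centers of its pieces. So $P_0$ $\zeta$-spans every cluster, and the final merging leaves fewer than $t$ pieces in each.

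Now fix a round, and a cluster $C$ with $|V\cap C|\ge|V|/(4k)$. By Chebyshev's inequality, at least $b$ sample points fall in $C$, except with probability $2/b$. Let $Z_C$ be the first $b$ of them. They are independent and uniform in $V\cap C$. Consider two bad events.
\begin{itemize}
\item The average of $Z_C$ is farther than $\zeta\,r(C)$ from $\mu(V\cap C)$. By (F2), this has probability at most $1/(b\zeta^2)$.
\item For some $S',S''\subseteq Z_C$ of size at most $h$, the set $B(S')\cup B(S'')$ contains $Z_C$ but less than half of $V\cap C$. By a union bound over the positions of $S'$ and $S''$ in $Z_C$, this has probability at most $b^{2h}2^{2h-b}$.
\end{itemize}
For large $b$, with probability at least $0.9$ the set $Z_C$ exists and neither event occurs. Then $Z\cup P_0$ $\zeta$-spans $C$, so $Z_C$ meets at most two groups. Apply the second claim of Lemma~\ref{lem:ball} to the part of $Z_C$ in each group. Since the second event does not occur, at least half of $V\cap C$ is removed.

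Such clusters contain at least $3/4$ of $V$. So in expectation a round removes at least a $0.9\cdot\frac12\cdot\frac34>\frac14$ fraction of $V$. Markov's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
There are algorithms that are always correct, run in expected polynomial time, and make the following expected numbers of queries, where $c=c(\gamma)>0$:
\begin{itemize}
\item $O(k^{2-c}\log^3n)$, for recovery when $\gamma^2>3$ and for optimization when $\gamma^2>2$;
\item $O(k\log n)$, for recovery when $\gamma^2>5$ and for optimization when $\gamma^2>4$.
\end{itemize}
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg} with $t=2$ for recovery and $t=3$ for optimization. For these values of $t$, the threshold of Lemma~\ref{lem:subquad} is $3$ and $2$ respectively, and that of Lemma~\ref{lem:linear} is $5$ and $4$.

A round creates at most $8bk$ pieces, so $|P_0|=O(ki)$ after $i$ rounds. With the grouper of Lemma~\ref{lem:subquad}, the expected number of queries is therefore
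\[
\sum_{i\ge1}\min\{1,n(3/4)^{i-1}\}\cdot O\big((ki)^{2-c}\big)=O(k^{2-c}\log^3n).
\]
The grouper of Lemma~\ref{lem:linear} does not need spanning, so inside the loop we run it on $Z$ alone. Each round then costs $O(k)$ queries, and the last call costs $O(k\log n)$ in expectation.

For $t=2$ the output is the target. For $t=3$, suppose there are $p$ pieces. The target is obtained from them by merging $p-k$ disjoint pairs. Give each pair $A,A'$ the weight $\cost(A\cup A')-\cost(A)-\cost(A')$, and merge along a minimum-weight matching with $p-k$ edges, using (F5). The result is a $k$-clustering that costs no more than the target, so it is optimal.
\end{proof}

\section{Hardness Results}

We now show that all four thresholds are tight. The quadratic bounds use nearly regular simplices. The superlinear bounds need a set in which every point has polynomially many neighbors, in nearly orthogonal directions. We obtain it from a random linear code.

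View a word of $\F_q^{Nm}$ as $m$ blocks of length $N$. Call it a \emph{unit word} if in each block one entry is $1$ and the others are $0$.

\begin{lemma}\label{lem:code}
Let $q\in\{2,3\}$, let $1/\delta\ge10$ be an integer, and let $N=q^{40/\delta}$. For every $m\ge1$ there are a subspace $W_q\subseteq\F_q^{Nm}$ and a linear map $H_q:W_q\to\F_q^m$ with the following properties.
\begin{enumerate}
\item[(a)] For $j\in\{1,2\}$, the supports of any $j$ linearly independent words of $W_q$ together cover at least $j(1-\delta)m$ coordinates.
\item[(b)] For every $\sigma\in\F_q^m$, the set $U_q(\sigma)$ of unit words in $H_q^{-1}(\sigma)$ has size at least $2^{19m}$.
\end{enumerate}
They can be constructed in expected time $2^{O(m)}$.
\end{lemma}

The proof is in Appendix~\ref{app:code}.

\subsection{Lower Bounds for Recovery}

\begin{theorem}\label{thm:recovery}
Regardless of running time, recovery needs $\Omega(k^2)$ queries if $\gamma^2<3$. If $\gamma^2<5$, it needs $\Omega(k^{1+c})$ queries for some $c=c(\gamma)>0$. Both bounds hold for infinitely many $k$, with $n=k+1$.
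\end{theorem}
\begin{proof}
The target will consist of one pair and $k-1$ singletons, where the pair is uniform among $p$ candidates. Every answer is false until that pair is queried. So an algorithm with $Q$ queries succeeds with probability at most $(Q+1)/p$.

For $\gamma^2<3$ we use the standard example, the vertices of a regular simplex with unit edges. A pair has squared radius $1/4$, and every other vertex is at squared distance $3/4$ from its midpoint. So all $\binom{k+1}2$ pairs are candidates.

For $\gamma^2<5$, choose $\delta$ with $5-8\delta>\gamma^2$, and let $\mc X=W_2$, viewed as a set of $0/1$ vectors. The candidates are the pairs $\{x,x+u\}$ with $u\in U_2(0)$. Such a pair has squared radius $m/4$. For any other $z\in W_2$, the words $z-x$ and $u$ are independent over $\F_2$. So $z$ differs from $x$ in at least $(1-2\delta)m$ coordinates outside the support of $u$. Its squared distance from the midpoint is thus at least $m/4+(1-2\delta)m=(5-8\delta)m/4$. Since $k<2^{Nm}$, we have $p\ge2^{19m}|W_2|/2\ge k^{1+19/N}/2$.

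In both examples the radius of the pair is less than the minimum distance in $\mc X$, so the targets are center-based.
\end{proof}

\subsection{Lower Bounds for $k$-means}

\begin{theorem}\label{thm:hard}
Assume $\mathrm{NP}\ne\mathrm{RP}$. No randomized polynomial-time algorithm solves the optimization task with
\begin{itemize}
\item $O(k^{2-\epsilon})$ queries, if $\gamma^2<2$ and $\epsilon>0$;
\item $O(k^{1+c})$ queries, if $\gamma^2<4$ and $c=c(\gamma)>0$ is small enough.
\end{itemize}
This holds even on instances with $n=O(k)$.
\end{theorem}

\subsubsection{Overview of the proof}

We reduce from three-dimensional matching, which is NP-complete \cite{Karp}.

\begin{definition}[3DM]
There are $a$ elements of each of the colors $0,1,2$, and a list of triples, each with one element of each color. Do some $a$ of the triples cover all the elements?
\end{definition}

We encode the instance in a small graph and replace each vertex by many points. If the instance is solvable, there are many optimal clusterings. Each consists of a large matching, together with a few triples that describe a solution. We choose one that differs from a uniformly random perfect matching in only a few random places. An algorithm with few queries does not notice the difference. So we can answer its queries from the random matching, without knowing a solution, and it will still find one.

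\subsubsection{Reduction design}

We first build a bipartite multigraph. Its vertices are called \emph{nodes}, and its edges are called \emph{links} and have colors. A \emph{port} is a pair (node, color). A link of color $\chi$ is attached to the ports of color $\chi$ at its two ends.

Start with one left node, and repeat the following step $a-1$ times. Choose an unused port of a left node and link it to a new right node. Then link that node, in the other two colors, to two new left nodes. The result is a tree with $3a-2$ nodes. Each step adds one unused port of each color, so there are $a$ of each color at the end, all on the left. Identify them with the elements. Finally, for each triple add a right node linked to the ports of its three elements.

A \emph{flow} gives a nonnegative integer value to each node and link, so that at each port the values of the attached links sum to the value of the node. Its \emph{size} is the sum of the node values. Let $T=4a-2$.

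\begin{lemma}\label{lem:flow}
A flow of size $T$ exists if and only if the 3DM instance is solvable. In that case there is one with values in $\{0,1\}$.
\end{lemma}
\begin{proof}
Each tree link is the only link at both of its ports, so all tree nodes have one value $z$. Counted with the values of their nodes, the triples then cover each element exactly $z$ times. So the size is $(3a-2)z+az=Tz$, and size $T$ gives an exact cover. Conversely, given a solution, put value one on the tree and on the chosen triples and their links.
\end{proof}

Next we define the \emph{type graph}. Its vertices, the \emph{types}, each have a color and a level in $\{0,\dots,5\}$.
\begin{itemize}
\item Each left port gives types at levels $0$ and $1$. Each link gives types at levels $2$ and $3$. Each right port gives types at levels $4$ and $5$. The two types of a port or link inherit its color, and are joined by a \emph{resting edge}.
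\item For each link, an \emph{active edge} joins its level-$2$ type to the level-$1$ type of its left port. Another joins its level-$3$ type to the level-$4$ type of its right port.
\item The three level-$0$ types of a left node form a \emph{triangle}, and so do the three level-$5$ types of a right node. We do not count the sides of triangles as edges.
\end{itemize}
Let $s$ be the number of types. We replace each type by $G$ weighted points, called \emph{sites}. The weights will be rationals from a fixed finite set. After scaling they are bounded multiplicities, so that $n=O(sG)$.

\begin{definition}[Embedding]
A $(G,D)$-embedding has $G$ sites of each type and a family of \emph{admissible} sets. An admissible set is a pair of sites whose types form an edge, or a triple whose types form a triangle. We require the following.
\begin{enumerate}
\item[(E1)] There are rationals $y(x)$ and $\lambda>0$ such that $\cost(C)\ge\sum_{x\in C}y(x)-\lambda$ for every nonempty set $C$ of sites, with equality exactly when $C$ is admissible.
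\item[(E2)] Every admissible set has margin $\gamma$.
\item[(E3)] Each resting edge carries a $D$-regular bipartite graph of admissible pairs on the $2G$ sites of its two types. In each component, the biadjacency matrix divided by $D$ has second singular value at most $1-\omega$, for a constant $\omega>0$.
\item[(E4)] There is a random map $\phi$ that picks one site of each type and sends edges and triangles to admissible sets. The image of a resting edge is uniform among the edges of its graph in (E3). The image of an active edge, or of a side of a triangle, equals any given pair with probability at most $1/(GD)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:hide}
Suppose that $(G,D)$-embeddings with $s\log^2G=o(D)$ can be constructed in expected polynomial time, together with the numbers in (E1) and the graphs in (E3). Set $k=(sG-T)/2$. If a polynomial-time algorithm solves the optimization task with $o(GD/\log G)$ queries on these inputs, then $\mathrm{NP}=\mathrm{RP}$.
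\end{lemma}

\begin{lemma}\label{lem:embed}
Embeddings with the following parameters can be constructed in expected polynomial time.
\begin{enumerate}
\item[(i)] If $\gamma^2<2$, then $D=G=s^b$, for any fixed integer $b\ge2$.
\item[(ii)] If $\gamma^2<4$, then $D\ge s^{17}$ and $G=s^{O(1)}$.
\end{enumerate}
\end{lemma}

These are proved in Appendices~\ref{app:hide} and \ref{app:embed}. In both cases $k=\Theta(sG)$ and $s\log^2G=o(D)$. In case (i), $k^{2-\epsilon}=o(GD/\log G)$ once $b$ is large. In case (ii), $k=s^{O(1)}$ and $GD\ge ks^{16}$, so $k^{1+c}=o(GD/\log G)$ for small $c$. This proves Theorem~\ref{thm:hard}.

\section{Conclusions and Future Directions}

The quadratic cost of clustering with same-cluster queries is unavoidable for small margins, and it disappears in two steps. For learning the expert's clustering the steps are at $\sqrt3$ and $\sqrt5$. For making $k$-means tractable they are at $\sqrt2$ and $2$.

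We have not determined the exponents inside the intermediate phases, or the behavior at the four critical margins themselves. For optimization with $\gamma>2$ we prove only an upper bound. The instances of Theorem~\ref{thm:hard} have many optimal solutions, and it is natural to ask whether the same lower bounds hold when the optimum is unique. Finally, our algorithms enumerate tuples whose length depends on $\gamma$. Implementations with nearly linear running time would be of practical interest.

\appendix

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

Let $H:\F_q^{Nm}\to\F_q^{(40/\delta-20)m}$ be a uniformly random linear map. Its codomain has $(N/q^{20})^m$ elements. Identify $\F_q^m$ with a fixed subspace of the codomain. Let $W_q$ be the preimage of that subspace, and let $H_q$ be the restriction of $H$.

A fixed independent $j$-tuple lies in $W_q$ with probability $(q^{21}/N)^{jm}$. The number of $j$-tuples supported on at most $w=j(1-\delta)m$ coordinates is at most $(eNmq^j/w)^w\le(14N)^w$. So the expected number of $j$-tuples violating (a) is at most
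\[
(14q^{21}N^{-\delta})^{jm}=(14q^{-19})^{jm}.
\]
There are $N^m$ unit words, and any two are linearly independent. So $|U_q(\sigma)|$ is a sum of pairwise independent indicators with mean $q^{20m}$. It is less than half of its mean with probability at most $4q^{-20m}$. By a union bound, (a) and (b) both hold with probability more than $1/2$. They can be checked by enumeration in time $2^{O(m)}$, so we repeat until they hold. \qed

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Let $\mc B$ be the union of the graphs in (E3). Each type lies on exactly one resting edge, so $\mc B$ is $D$-regular and bipartite, with $v=sG/2$ sites on each side. Let $\Lambda=\sum_xy(x)-k\lambda$, where the sum is over all sites.

Sample a uniform perfect matching $M$ of $\mc B$. By (F4), this can be done in polynomial time at the price of $0.01$ in the success probability. Run the algorithm, answering as if the edges of $M$ were the clusters. Stop it if it exceeds its time bound or its query bound $Q$. Accept if it outputs a $k$-clustering of cost at most $\Lambda$. We may assume that each query names a new pair of distinct sites.

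\paragraph{Unsolvable instances are never accepted.}
Suppose a $k$-clustering of cost at most $\Lambda$ exists. Assigning each site to its nearest center gives a partition of the sites into at most $k$ sets, of no greater cost. By (E1), there are exactly $k$ sets and all are admissible. Since $sG=2k+T$, exactly $T$ of them are triples.

Each type has $G$ sites. So the two ends of a resting edge have equally many sites that are not paired along it. Assign this number to the corresponding port or link. At a port it equals the number of triples over the triangle of the node, and it also equals the sum of the numbers of the attached links. This is a flow of size $T$, so the instance is solvable by Lemma~\ref{lem:flow}.

\paragraph{Few answers are true.}
By (F3) and the bound $D!\le eD(D/e)^D$, any $j$ given pairs all belong to $M$ with probability at most
\[
\frac{(D!)^{(v-j)/D}}{(D/e)^v}\le(e/D)^j(eD)^{v/D}.
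\]
Fix the coins of the algorithm. The positions of the first $j$ true answers determine the $j$ pairs that receive them. So the probability of at least $j$ true answers is at most
\[
\binom Qj(e/D)^j(eD)^{v/D}\le\Big(\frac{e^2Q}{jD}\Big)^j(eD)^{v/D}\le e^{-5},
\]
where we take $j=\lceil e^3Q/D+(v/D)\ln(eD)+5\rceil$.

\paragraph{An optimal clustering close to $M$.}
Suppose the instance is solvable, and fix a $0/1$ flow of size $T$. Call a type \emph{busy} if its node or link has value one. The busy types are partitioned by resting edges. They are also partitioned by the triangles of the nodes of value one, together with the active edges of the links of value one. Call this second partition $\Pi$.

Draw $\phi$ as in (E4), independently of $M$. For each busy resting edge, with image $\{p,p'\}$, we change $M$ so that exactly $p$ and $p'$ become unmatched among the sites of these two types.

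Write $M(x)$ for the partner of $x$. On the sites of the type of $p$, consider the Markov chain $K$ that moves from $x$ to a uniform neighbor of $M(x)$. Its matrix is the normalized biadjacency matrix with the rows permuted inside each component, so it is doubly stochastic. By (E3) there is $L=O(\log G)$ such that, for $i\ge L$, all entries of $K^i$ inside a component with $G'$ states lie in $[\frac1{2G'},\frac3{2G'}]$.

Let $p''=M(p')$. Sample a walk of $2L$ steps from $p$, conditioned on ending at $p''$. Erase its loops to obtain distinct sites $p=x_0,\dots,x_l=p''$. Delete the edges $\{x_i,M(x_i)\}$ for $0\le i\le l$, and insert the edges $\{M(x_i),x_{i+1}\}$ for $0\le i<l$. This leaves exactly $p$ and $p'$ unmatched.

After doing so for all busy resting edges, add the images under $\phi$ of the members of $\Pi$. The result $\mc C^*$ is a partition into admissible sets with $T$ triples, so it has $k$ clusters. By (E1) it is optimal, with cost $\Lambda$, and hence center-based. By (E2) it has margin $\gamma$. It is thus a legitimate target, and it is independent of the coins of the algorithm.

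\paragraph{The algorithm does not see the change.}
Fix $M$, and fix a transition $x\to x'$ of one of the chains. Given $p$ and $p''$, step $i\in\{0,\dots,2L-1\}$ of the walk uses this transition with probability
\[
\frac{K^i(p,x)\,K^{2L-1-i}(x',p'')}{D\,K^{2L}(p,p'')}.
\]
This is at most $3K^i(p,x)/D$ if $i<L$, and at most $3K^{2L-1-i}(x',p'')/D$ otherwise. Each of $p$ and $p''$ is uniform on $G$ sites, and $K$ is doubly stochastic. So the unconditional probability is at most $3/(GD)$.

Together with (E4), this shows that a given pair outside $M$ is joined by $\mc C^*$ with probability at most $6L/(GD)$. A given edge $\{x,M(x)\}$ is separated only if the walk visits $x$, which has probability at most $(6L+1)/G$.

Now fix the coins too, and suppose that the run with $M$ has fewer than $j$ true answers. The probability that $\mc C^*$ answers one of its queries differently is at most
\[
\frac{6LQ}{GD}+\frac{7Lj}{G}=O\Big(\frac{Q\log G}{GD}+\frac{s\log^2G}{D}+\frac{\log G}{G}\Big)=o(1).
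\]
With target $\mc C^*$, the algorithm outputs a clustering of cost $\Lambda$ with probability at least $2/3$. So we accept with probability at least $2/3-e^{-5}-0.01-o(1)$, which exceeds $1/2$ for large instances. Hence 3DM is in RP. \qed

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

We specify rational squared distances. Rational coordinates can then be computed in polynomial time: take an $LDL^{\top}$ factorization of the Gram matrix, and write each pivot as a sum of rational squares using binary expansions. For sites with weights $w_x$ we use the identity
\[
\cost(C)=\frac{\sum_{\{x,x'\}\subseteq C}w_xw_{x'}\|x-x'\|^2}{\sum_{x\in C}w_x}.
\]
We write $\pi(C)=\sum_{x\in C}y(x)-\lambda$ for the right side of (E1).

\subsection{Margins below $\sqrt2$}

All weights are one. Let $n=sG$ and $\epsilon=n^{-4}$. The squared distance between two sites is $1$ if their types form an edge, and $1+\epsilon$ if their types form a side of a triangle. All other pairs are called \emph{long}, and have squared distance $1+n^2\epsilon$. This perturbs the squared distances of a regular simplex by a matrix of operator norm at most $1/n$, so the distances are Euclidean. All pairs over edges and all triples over triangles are admissible.

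Take $y(x)=\frac12+\epsilon$ and $\lambda=\frac12+2\epsilon$. A set of $j$ sites has $\pi(C)=\frac{j-1}2+(j-2)\epsilon$. If it contains a long pair, its cost is at least $\frac{j-1}2+n\epsilon>\pi(C)$. Edges preserve color and change level, while sides of triangles do the opposite. So the only other sets are singletons, pairs over a side of a triangle, and admissible sets. For these, $\cost(C)-\pi(C)$ equals $\epsilon$, $\epsilon/2$ and $0$ respectively. This proves (E1).

In a regular simplex, the squared distance from the center of $j$ vertices to another vertex is $(j+1)/(j-1)$ times their squared radius. This ratio is at least $2$ for $j\in\{2,3\}$, so (E2) holds for large $n$. For (E3) use complete bipartite graphs. For (E4) pick the sites independently and uniformly.

\subsection{Margins below $2$}

Here the admissible triples are lines of a ternary code, and the admissible pairs come from binary codes. The codes may also contain unwanted pairs and lines that are slightly shorter than the intended ones. We make these unprofitable by using slightly unequal weights.

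\paragraph{Parameters.}
Fix a rational $\eta\in(0,\frac1{20}]$ with $4-3\eta>\gamma^2$, and let $\ell=1-\eta$. Choose positive rationals $\kappa,\xi,\theta,\delta$ in this order, each small enough in terms of $\gamma$, $\eta$ and the earlier ones, with $1/\delta$ an integer. In this subsection $o(1)$ denotes a quantity that tends to zero with $\kappa$, uniformly in the instance. Take the codes of Lemma~\ref{lem:code} for $q=2$ and $q=3$, with $m=\lceil\log_2s\rceil$. Give the nodes $\alpha$ distinct labels $\sigma_\alpha\in\F_2^m$.

\paragraph{Sites.}
For $\chi\in\F_q$, let $W_q(\chi,\sigma)$ be the set of words in $H_q^{-1}(\sigma)$ all of whose blocks sum to $\chi$. By Lemma~\ref{lem:code}(b) and linearity these sets are nonempty, so they are cosets of $W_q(0,0)$.

A type of level at most $3$ has an associated left node $\alpha$, and a type of level at least $2$ has an associated right node $\beta$. The sites of a type of level $i$ and color $\chi$ are all tuples $(g_0,\dots,g_5)$ such that $g_0\in W_3(\chi,0)$ and
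\begin{itemize}
\item $g_j\in W_2(1,0)$ if $j\in\{1,3,5\}$ and $i\ge j$;
\item $g_2\in W_2(1,\sigma_\beta)$ if $i\ge2$, and $g_4\in W_2(1,\sigma_\alpha)$ if $i\le3$;
\item $g_j\in W_2(0,0)$ in all remaining cases.
\end{itemize}
A tuple determines its type, and each type has $G=|W_3(0,0)|\,|W_2(0,0)|^5=s^{O(1)}$ sites. For $j\ge1$, the block sums of $g_j$ change exactly between levels $j-1$ and $j$. Words with different block sums differ in at least $m$ coordinates.

A pair is admissible if its levels are $j-1$ and $j$, it agrees outside component $j$, and it differs there by a unit word. The labels in $g_2$ and $g_4$ ensure that its types form an edge. A \emph{line} is a set of three sites that agree in $g_1,\dots,g_5$ and have ternary components $g,g+u,g+2u$. Its sites have the same level, and either one color or all three. A triple is admissible if it is a line of level $0$ or $5$ in which $u$ can be taken to be a unit word.

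\paragraph{Weights and the numbers in (E1).}
The weights at levels $1,2,3,4$ are
\[
1+\kappa,\quad1+2\kappa,\quad1+\kappa,\quad1+2\kappa .
\]
At levels $0$ and $5$, the weight is $1+\theta$ for color $0$, and $1$ for the other colors. Let $\lambda=(1+3\eta)/2+3\xi$. For a site of weight $w$, let
\[
y=\frac{w+\lambda}3-\frac{\theta^2}{9(3+\theta)}\ \text{ at levels $0$ and $5$},\qquad
y=\frac{\lambda-\xi}2+\frac{\ell w}4\ \text{ at the other levels}.
\]
In all cases
\begin{equation}\label{eq:y}
2y-\lambda=\ell w/2-\xi+O(\theta).
\end{equation}

\paragraph{Distances.}
Let $d_H$ denote Hamming distance, which is a squared Euclidean distance. For sites $x=(g_j)$ and $x'=(g'_j)$, set
\[
\|x-x'\|^2=\frac1m\Big(d_H(g_0,g'_0)+\ell\sum_{j=1}^5d_H(g_j,g'_j)\Big)+\|\psi(x)-\psi(x')\|^2 .
\]
The correction $\psi(x)$ depends only on the level and color of $x$, and it is zero at levels $0$ and $5$. Its purpose is to make (E1) tight on admissible pairs. So for two consecutive levels of one color, with weights $w,w'$ and numbers $y,y'$, we require
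\[
\|\psi-\psi'\|^2=\frac{w+w'}{ww'}(y+y'-\lambda)-\ell=\frac{\ell(w-w')^2}{4ww'}+O(\xi),
\]
where the last step uses \eqref{eq:y}. Up to factors $1+o(1)$, these five numbers are $\ell\kappa^2/4$ times $1,1,1,1,4$.

Let $e_1,\dots,e_4$ be orthonormal. The pentagon with vertices $0$, $e_1$, $e_1+e_2$, $e_1+e_2+e_3$, $e_1+e_2+e_3+e_4$ has squared sides $1,1,1,1,4$. Its vertices are affinely independent, so every small perturbation of its squared distances is still Euclidean. Scale it and adjust its five sides, keeping the diagonals. Let $\psi$ send levels $0,\dots,4$ to the five vertices, and level $5$ back to the origin. Use orthogonal subspaces for the three colors. All squared distances are then rational, and $\|\psi\|=o(1)$.

\paragraph{Perimeters.}
Call the sum of the three squared distances in a triple its \emph{perimeter}. We claim that
\begin{equation}\label{eq:per}
\text{lines have perimeter}\ge3(1-\delta),\qquad\text{other triples have perimeter}\ge4\ell(1-\delta).
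\end{equation}
The first bound is Lemma~\ref{lem:code}(a) with $j=1$. By the same bound, a component in which three sites do not all agree contributes at least $2\ell(1-\delta)$. This settles the case where two components vary. If only one varies and the triple is not a line, then its differences there span a two-dimensional space. So at least $2(1-\delta)m$ coordinates are not constant, and each contributes at least $2\ell/m$.

\paragraph{Proof of (E1).}
We have $y=(1+\eta)/2+o(1)$ and $\lambda=(1+3\eta)/2+o(1)$. So a set of $j$ sites has
\[
\pi(C)=\tfrac12(j-1)+\tfrac\eta2(j-3)+j\cdot o(1).
\]
Its cost is $(1+o(1))\frac{j-1}2$ times the average squared distance between its sites. We go through the values of $j$.
\begin{itemize}
\item $j=1$. Here $\pi(C)=-\eta+o(1)<0$.

\item $j=2$. Here $\pi(C)=\ell/2+o(1)$. If the colors differ, the squared distance is at least $1$. If the levels differ by two or more, it is at least $2\ell$. In both cases the inequality is strict. If color and level agree, the cost is at least $w\ell(1-\delta)/2$. This exceeds $\pi(C)$ by \eqref{eq:y}, since $\theta$ and $\delta$ are small in terms of $\xi$. Finally, suppose the colors agree and the levels are consecutive. The Hamming part of the squared distance is at least $\ell$, with equality exactly for admissible pairs. By the choice of $\psi$, the value $\ell$ gives $\cost(C)=\pi(C)$.

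\item $j=3$. If $C$ is not a line, its cost is at least $4\ell/3-o(1)$ by \eqref{eq:per}, while $\pi(C)=1+o(1)$. If $C$ is a line whose sites have a common weight $w$, its cost is at least $w(1-\delta)$. At levels $1$ to $4$ such a line has $\pi(C)=1+\frac{3\ell}4(w-1)\le w-\kappa/4$. At levels $0$ and $5$ it has $\pi(C)=w-\theta^2/(9+3\theta)$. So the inequality is strict for small $\delta$. The remaining lines have level $0$ or $5$ and all three colors. Their sides have a common squared length $z\ge1$, with $z=1$ exactly for admissible lines. For these, $\cost(C)=z(3+2\theta)/(3+\theta)=z\,\pi(C)$.

\item $j\ge4$. Two sites lie on at most one line, so at most a $1/(j-2)\le1/2$ fraction of the triples in $C$ are lines. By \eqref{eq:per}, the average squared distance is at least $\frac76\ell(1-\delta)>1.1$. On the other hand, $\pi(C)\le(1.05+o(1))\frac{j-1}2$.
\end{itemize}

\paragraph{Proof of (E2).}
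The center of an admissible set is within $o(1)$ of its unweighted mean.

An admissible pair $\{x,x'\}$ has squared radius $\ell/4+o(1)$. By \eqref{eq:per}, any other site $z$ has $\|z-x\|^2+\|z-x'\|^2\ge3\ell-o(1)$. So its squared distance from the midpoint is at least $5\ell/4-o(1)$. The ratio is at least $5-o(1)>\gamma^2$.

An admissible line with direction $u$ has squared radius $1/3+o(1)$. Let $z$ be another site, and average its squared distances to the three sites. The support of $u$ contributes exactly $2/3$. If the ternary component of $z$ is off the line, the other ternary coordinates contribute at least $1-2\delta$, by Lemma~\ref{lem:code}(a). Otherwise $z$ differs in a binary component, which contributes at least $\ell(1-\delta)$. Subtracting the variance $1/3$ of the line, the squared distance from $z$ to the mean is at least $1/3+\ell-o(1)$. The ratio is at least $4-3\eta-o(1)>\gamma^2$.

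\paragraph{Proof of (E3).}
Let $N$ be the block length of the binary code. Start with a set $S\subseteq U_2(0)$ of size $2^{19m}$. Suppose some linear functional is not constant on $S$, but takes one value on more than a $1-1/N$ fraction of it. Replace $S$ by that part, and repeat. Each step lowers the affine dimension of $S$, so there are at most $Nm$ steps. The final size $D=|S|$ satisfies
\[
2^{19m}\ge D\ge2^{19m}(1-1/N)^{Nm}\ge2^{17m}\ge s^{17}.
\]
On a resting edge, take the admissible pairs whose difference lies in $S$. This graph is $D$-regular. Its components are bipartite Cayley graphs of the span of $S+S$. Their nontrivial normalized singular values are the numbers $|\E_{u\in S}(-1)^{f(u)}|$, for linear functionals $f$ that are not constant on $S$. Each is at most $1-2/N$.

\paragraph{Proof of (E4).}
Choose, independently and uniformly, words $g_0\in W_3(0,0)$, $g_1,\dots,g_5\in W_2(0,0)$, $u_0\in U_3(0)$ and $u\in S$, and a word $u_\alpha\in U_2(\sigma_\alpha)$ for every node $\alpha$. Let $\phi$ send a type of level $i$ and color $\chi$ to the tuple
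\[
(g_0,\dots,g_5)+\big(\chi u_0,\ [i\ge1]u,\ [i\ge2]u_\beta,\ [i\ge3]u,\ [i\le3]u_\alpha,\ [i\ge5]u\big),
\]
where the brackets are indicators. This sends edges and triangles to admissible sets. The image of each type is uniform among its $G$ sites, and independent of the words $u$, $u_0$ and $u_\alpha$. Across a resting edge, the difference of the two images is uniform in $S$. Across an active edge or a side of a triangle, it is uniform in a set of size at least $2^{19m}\ge D$. This proves (E4).

Every step of the construction takes expected time $2^{O(m)}=s^{O(1)}$. \qed

\section{Standard Results}\label{app:facts}

\begin{enumerate}
\item[(F1)] The center $o(S)$ lies in the convex hull of $S$. For every point $z$,
\[
\max_{x\in S}\|x-z\|^2\ge R(S)^2+\|z-o(S)\|^2 .
\]
Both follow because $o(S)$ is a convex combination of points of $S$ at distance $R(S)$ from it; see \cite{BC}.

\item[(F2)] Suppose $A$ lies in a ball of radius $r$. The average of $h$ independent uniform points of $A$ has expected squared distance at most $r^2/h$ from $\mu(A)$. In particular, some such average is within $r/\sqrt h$ of $\mu(A)$.

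\item[(F3)] A bipartite graph with $v$ vertices on each side and maximum degree at most $D$ has at most $(D!)^{v/D}$ perfect matchings \cite{Breg}. If it is $D$-regular, it has at least $D^vv!/v^v\ge(D/e)^v$ of them \cite{Ego,Fal}.

\item[(F4)] Given a bipartite graph that has a perfect matching, one can sample a perfect matching in polynomial time, from a distribution within total variation distance $0.01$ of uniform \cite{JSV}.

\item[(F5)] In a graph with rational weights, a minimum-weight matching with a prescribed number of edges can be found in polynomial time \cite{Edm}.
\end{enumerate}

\end{document}
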